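# A Short Proof of the Deployment Guarantee for Advantage-Based Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent trained under a safety intervention may later have to act without it. Wagener, Boots and Cheng (2021) proved that, for advantage-based intervention, every near-optimal policy of a penalized surrogate Markov decision process (MDP) retains performance and safety guarantees once the intervention is removed. We give a short proof of their theorem, with a smaller performance constant. The idea is to bound the *sum* of the surrogate return and the deployment cost. In this sum, the penalty for the first intervention cancels all later cost, trajectory by trajectory, and the rest is bounded by one telescoping sum. The proof needs no auxiliary policy, no occupancy measure, and no estimate of how often the learned policy triggers the intervention. Its only outside ingredient is Bellman's inequality for the optimal value function.

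## 1 Introduction

A common way to keep a reinforcement learning (RL) agent safe while it explores is to let a backup policy override its risky actions. This alone says little about the policy being learned, which may come to depend on the backup. The SAILR algorithm of Wagener et al. (2021) addresses the problem by presenting each intervention to the learner as a terminal event with reward $-1$. Their main theorem bounds the return and the failure probability of any near-optimal policy of this surrogate problem when it runs unprotected.

The original proof reaches the safety bound in three stages: *1)* it shows that the shielded policy is safe; *2)* it shows that removing the shield costs at most the probability of an intervention; and *3)* it bounds that probability by constructing a second auxiliary policy and comparing occupancy measures. A simulation lemma then gives the performance bound. In all, the argument rests on fifteen supporting statements.

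In this work, we bypass these stages by adding reward and cost before estimating either. An agent can fail only once, so a penalty of $1$ pays for everything that can go wrong after the first action that would have been overridden. Only the part of the trajectory before that action remains. There, reward and cost each satisfy a one-step inequality that can be read off the definitions. The same telescoping argument also gives the performance bound.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$ be an MDP with rewards $r(s,a)\in[0,1]$, discount $\gamma\in[0,1)$, and initial distribution $d_0$. The spaces may be discrete or continuous (Borel), and all given functions are measurable. We abbreviate
$$f(d_0)=\mathbb E_{s\sim d_0}[f(s)],\qquad g(s,\pi)=\mathbb E_{a\sim\pi|s}[g(s,a)],$$
and write $\mathbb E_{s'|s,a}$ for expectation under $P(\cdot|s,a)$. The symbol $\mathbb E^\pi$ always refers to running $\pi$ in $\mathcal M$ from $d_0$, with no intervention. With $r_t=r(s_t,a_t)$, the value of $\pi$ is $V^\pi(d_0)=\mathbb E^\pi[\sum_{t\ge0}\gamma^t r_t]$. We set $\gamma^0=1$ and $\gamma^\infty=0$.

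We use one textbook fact, which is half of the Bellman optimality equation (Puterman, 1994, Ch. 6; for Borel spaces, Bertsekas and Shreve, 1978, Ch. 9). In any discounted MDP with bounded rewards, $V^*(s)=\sup_\pi V^\pi(s)$ is bounded and universally measurable, and
$$r(s,a)+\gamma\,\mathbb E_{s'|s,a}[V^*(s')]\le V^*(s)\qquad\text{for all }s,a. \tag{1}$$

### 2.2 Safe Reinforcement Learning

We adopt the model of Wagener et al. (2021). The state space consists of a safe set $\mathcal S_{\rm safe}$ and two unsafe states. An agent that leaves $\mathcal S_{\rm safe}$ spends one step at the violation state $s_\triangleright$ and then stays at $s_\circ$ forever. Both states have zero reward.

The cost is $c(s,a)=\mathbb 1\{s=s_\triangleright\}$, and we write $c_t=c(s_t,a_t)$. Safety is measured by the discounted failure probability
$$\overline V^\pi(d_0)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t c_t\Big].$$
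On each trajectory, at most one $c_t$ is nonzero.

## 3 Method

Our route to the safety guarantee is an inequality that holds for every policy, near-optimal or not. Informally,
$$\text{surrogate return}+\text{deployment cost}\;\le\;\text{best surrogate return}+\text{safety level of the rule}.$$
For a near-optimal policy the two returns almost cancel, which leaves a bound on the cost. We first recall the intervention rules (Section 3.1) and the surrogate MDP (Section 3.2) of Wagener et al. (2021). Section 3.3 contains the theorem and its entire proof.

### 3.1 Advantage-Based Intervention

An intervention rule $\mathcal G=(\overline Q,\mu,\eta)$ consists of a cost estimate $\overline Q:\mathcal S_{\rm safe}\times\mathcal A\to[0,1]$, a backup policy $\mu$, and a threshold $\eta\in[0,1]$. As in the original analysis, $\overline Q(s_\triangleright,\cdot)=1$ and $\overline Q(s_\circ,\cdot)=0$. The rule overrides the pairs in
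$$\mathcal I=\{(s,a)\in\mathcal S_{\rm safe}\times\mathcal A:\ \overline Q(s,a)-\overline Q(s,\mu)>\eta\}.$$

**Definition 1 ($\sigma$-Admissible Rule).** For $\sigma\ge0$, the rule $\mathcal G$ is *$\sigma$-admissible* if every $(s,a)\in\mathcal S_{\rm safe}\times\mathcal A$ satisfies $\overline Q(s,a)\in[0,\gamma]$ and
$$c(s,a)+\gamma\,\mathbb E_{s'|s,a}[\overline Q(s',\mu)]\le\overline Q(s,a)+\sigma. \tag{2}$$

### 3.2 Absorbing MDP

The surrogate $\widetilde{\mathcal M}$ has the rewards and transitions of $\mathcal M$ outside $\mathcal I$. A pair in $\mathcal I$ instead earns $\widetilde R=-1$ and leads to a new absorbing state $s_\dagger$ with zero reward. We write $\widetilde V^\pi$ and $\widetilde V^*$ for its value functions. A policy $\hat\pi$ is *$\varepsilon$-suboptimal* for $\widetilde{\mathcal M}$ if $\widetilde V^*(d_0)-\widetilde V^{\hat\pi}(d_0)\le\varepsilon$.

Let $T=\inf\{t\ge0:(s_t,a_t)\in\mathcal I\}$, which may be infinite. The two MDPs evolve identically up to time $T$, so
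$$\widetilde V^\pi(d_0)=\mathbb E^\pi\Big[\sum_{t<T}\gamma^t r_t-\gamma^T\Big]. \tag{3}$$
The discounted probability that $\pi$ visits $\mathcal I$ is
$$P_{\mathcal G}(\pi)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathrm{Prob}(T\le h\mid\pi,\mathcal M)=\mathbb E^\pi[\gamma^T]. \tag{4}$$
This is the quantity used in the original proof (Wagener et al., 2021, Lemma 8). Their printed definition differs from it by an index shift, and Section 5 settles that reading too.

### 3.3 Theoretical Analysis

**Theorem 1 (Performance and Safety at Deployment).** *Let $\mathcal G$ be $\sigma$-admissible and let $\hat\pi$ be $\varepsilon$-suboptimal for $\widetilde{\mathcal M}$. For every comparator policy $\pi^*$,*
$$
\begin{aligned}
V^{\pi^*}(d_0)-V^{\hat\pi}(d_0)&\le\frac{1}{1-\gamma}P_{\mathcal G}(\pi^*)+\varepsilon,\\
\overline V^{\hat\pi}(d_0)&\le\overline Q(d_0,\mu)+\frac{\min\{\sigma+\eta,\gamma\}}{1-\gamma}+\varepsilon.
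\end{aligned}
$$

This implies Theorem 1 of Wagener et al. (2021), which has $\frac{2}{1-\gamma}$ in the first line and $\min\{\sigma+\eta,2\gamma\}$ in the second.

For a bounded function $g$ on $\mathcal S\times\mathcal A$, call a bounded function $u:\mathcal S\to[0,\infty)$ a *certificate for $g$* if
$$g(s,a)+\gamma\,\mathbb E_{s'|s,a}[u(s')]\le u(s)\qquad\text{for all }(s,a)\in(\mathcal S\times\mathcal A)\setminus\mathcal I. \tag{5}$$

**Lemma 1.** *If $u$ is a certificate for $g$, then every policy $\pi$ satisfies $\mathbb E^\pi\big[\sum_{t<T}\gamma^t g(s_t,a_t)\big]\le u(d_0)$.*

*Proof.* The event $\{t<T\}$ is determined by $(s_0,a_0,\dots,s_t,a_t)$, and on it $(s_t,a_t)\notin\mathcal I$. Conditioning on this history and applying (5) term by term gives
$$\mathbb E^\pi\Big[\sum_{t<T}\gamma^t g(s_t,a_t)\Big]\le\mathbb E^\pi\Big[\sum_{t<T}\big(\gamma^t u(s_t)-\gamma^{t+1}u(s_{t+1})\big)\Big].$$
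Both sums are dominated by a geometric series. The right one telescopes, and is at most $u(s_0)$ because $u\ge0$. ∎

The intervention rule supplies a certificate for the cost, and the absorbing MDP supplies one for the reward.

#### 3.3.1 Intervention Rules

Let $\kappa=\min\{\sigma+\eta,\gamma\}$. *The function $L(s)=\overline Q(s,\mu)+\frac{\kappa}{1-\gamma}$ is a certificate for $c$.* It is bounded and nonnegative, and (5) reads
$$c(s,a)+\gamma\,\mathbb E_{s'|s,a}[\overline Q(s',\mu)]\le\overline Q(s,\mu)+\kappa\qquad\text{for }(s,a)\notin\mathcal I. \tag{6}$$
At the two unsafe states, the left side equals $\overline Q(s,\mu)$. At a safe state it is at most $\gamma$. By (2) and the definition of $\mathcal I$, it is also at most $\overline Q(s,\mu)+\eta+\sigma$. This proves (6).

#### 3.3.2 Absorbing MDP

*The restriction of $\widetilde V^*$ to $\mathcal S$ is a certificate for $r$.* Here (5) is Bellman's inequality (1) for $\widetilde{\mathcal M}$, so only nonnegativity needs checking. Every state has an action outside $\mathcal I$, because $\overline Q(s,\cdot)$ cannot everywhere exceed its own average under $\mu$. Using that action in (5), together with $r\ge0$, gives $\inf_{\mathcal S}\widetilde V^*\ge\gamma\inf_{\mathcal S}\widetilde V^*$. The infimum is finite, so it is nonnegative.

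#### 3.3.3 Proof of Theorem 1

*Safety.* A trajectory fails at most once, so $\sum_{t\ge T}\gamma^t c_t\le\gamma^T$. When we add the deployment cost to (3), the penalty $-\gamma^T$ therefore cancels this tail:
$$\widetilde V^{\hat\pi}(d_0)+\overline V^{\hat\pi}(d_0)\;\le\;\mathbb E^{\hat\pi}\Big[\sum_{t<T}\gamma^t(r_t+c_t)\Big]\;\le\;\widetilde V^*(d_0)+L(d_0). \tag{7}$$
The second step is Lemma 1, since $\widetilde V^*+L$ is a certificate for $r+c$. Subtracting $\widetilde V^{\hat\pi}(d_0)$ gives $\overline V^{\hat\pi}(d_0)\le L(d_0)+\varepsilon$.

*Performance.* We have
$$V^{\pi^*}(d_0)-\frac{P_{\mathcal G}(\pi^*)}{1-\gamma}\;\le\;\mathbb E^{\pi^*}\Big[\sum_{t<T}\gamma^t r_t\Big]\;\le\;\widetilde V^*(d_0)\;\le\;\widetilde V^{\hat\pi}(d_0)+\varepsilon\;\le\;V^{\hat\pi}(d_0)+\varepsilon. \tag{8}$$
The four steps use, in order, (4) with $r\le1$, Lemma 1, $\varepsilon$-suboptimality, and (3) with $r\ge0$. ∎

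## 4 Related Work

The closest work is Wagener et al. (2021), which contains the only earlier proof of the theorem that we know of. That proof uses their Theorem 2, Propositions 5 and 7, Corollary 1, and eleven lemmas (numbered as in the arXiv version). The table shows what becomes of its main steps.

| Step in the original proof | Statements there | In this proof |
|---|---|---|
| Bound the cost of the shielded policy | Lemmas 3–5, Theorem 2 | No shielded policy; only (6) and the telescoping remain |
| Compare shielded and unshielded trajectory laws | Lemmas 11–12 | Not needed |
| Build a policy that avoids $\mathcal I$ and compare occupancies by induction | Lemmas 9–10 | Replaced by (1) and $\widetilde V^*\ge0$ |
| Bound $P_{\mathcal G}(\hat\pi)$ | Proof of Proposition 7 | Not needed; the term cancels in (7) |
| Compare the two MDPs through temporal-difference operators | Lemmas 1, 2, 7, 8, Corollary 1 | Read off (3) and (4) |

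We retain two of their insights. One is that every state has an action outside $\mathcal I$, which they call the *partial* property. The other is that admissibility is a Lyapunov condition, in the spirit of Chow et al. (2018). The second inequality in (8) also appears in their Lemma 10, where it is derived from the occupancy comparison. Our contribution is the cancellation in (7), together with the use of $\widetilde V^*+L$ as a single certificate.

Lemma 1 is the classical verification argument of dynamic programming, and a discounted form of the comparison theorem for Markov chains (Meyn and Tweedie, 1993, Ch. 14). The same telescoping underlies the performance difference lemma (Kakade and Langford, 2002). Extracting a constraint bound from a combination of reward and cost is familiar from Lagrangian analyses of constrained MDPs (e.g., Efroni et al., 2020). Xue et al. (2023) use such a combination in intervention-based RL, to bound the cost incurred while the intervention is active.

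Other reductions of safe RL to unconstrained RL prove different statements. Massiani et al. (2021), Sun et al. (2021) and Thomas et al. (2021) penalize failure itself and take the penalty sufficiently large. Oh et al. (2025) prove optimality under a safety filter that stays in place at deployment.

## 5 Example

A small example shows that the performance constant in Theorem 1 is optimal. Let $0<\gamma<1$, and let the only safe state be the initial state $s$. It has three actions:

| Action | Next state | Reward | $\overline Q(s,\cdot)$ |
|---|---|---|---|
| wait | $s$ | $0$ | $0$ |
| earn | $s$ | $1$ | $\gamma$ |
| fail | $s_\triangleright$ | $0$ | $\gamma$ |

Let $\mu$ always wait, and let $\eta=0$. The rule is $0$-admissible and overrides *earn* and *fail*. Hence $\hat\pi=\mu$ is optimal for $\widetilde{\mathcal M}$, and we may take $\varepsilon=0$. If $\pi^*$ always earns, then $P_{\mathcal G}(\pi^*)=1$ and $V^{\pi^*}(s)-V^{\hat\pi}(s)=\frac1{1-\gamma}$. The performance bound holds with equality.

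**The index shift.** Wagener et al. (2021) print the definition of $P_{\mathcal G}$ using trajectory segments that end at time $h-1$. Read literally, this replaces $T\le h$ in (4) by $T\le h-1$ and gives $\mathbb E^\pi[\gamma^{T+1}]$, whereas their proof uses $\mathbb E^\pi[\gamma^T]$. Under the literal reading, their performance bound becomes
$$\frac{2\gamma}{1-\gamma}\,\mathbb E^{\pi^*}[\gamma^T]+\varepsilon.$$
Theorem 1 implies this for $\gamma\ge\frac12$, and also for $\gamma=0$, where $\mathcal I$ is empty. For each $0<\gamma<\frac12$, the example shows that it is false. Thus Theorem 1 gives the intended statement for every discount factor, and the literal one for every discount factor at which it is true. The safety bound is unaffected.

## 6 Conclusion

We derived the deployment guarantee of SAILR from two one-step inequalities and one telescoping sum. Each ingredient of the method has a visible role. Admissibility controls the cost before the first intervention, and the penalty pays for the cost after it. Thresholding an advantage leaves an allowed action at every state, which keeps the optimal surrogate value nonnegative.

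## References

- Bertsekas, D. P. and Shreve, S. E. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.
- Chow, Y., Nachum, O., Duenez-Guzman, E., and Ghavamzadeh, M. A Lyapunov-based approach to safe reinforcement learning. *NeurIPS*, 2018. arXiv:1805.07708.
- Efroni, Y., Mannor, S., and Pirotta, M. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Massiani, P.-F., Heim, S., Solowjow, F., and Trimpe, S. Safe value functions. arXiv:2105.12204, 2021.
- Meyn, S. P. and Tweedie, R. L. *Markov Chains and Stochastic Stability*. Springer, 1993.
- Oh, D. D., Nguyen, D. P., Hu, H., and Fisac, J. F. Provably optimal reinforcement learning under safety filtering. arXiv:2510.18082, 2025.
- Puterman, M. L. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
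- Sun, H., et al. Safe exploration by solving early terminated MDP. arXiv:2107.04200, 2021.
- Thomas, G., Luo, Y., and Ma, T. Safe reinforcement learning by imagining the near future. *NeurIPS*, 2021. arXiv:2202.07789.
- Wagener, N., Boots, B., and Cheng, C.-A. Safe reinforcement learning using advantage-based intervention. *ICML*, PMLR 139:10630–10640, 2021. arXiv:2106.09110.
- Xue, Z., Peng, Z., Li, Q., Liu, Z., and Zhou, B. Guarded policy optimization with imperfect online demonstrations. *ICLR*, 2023. arXiv:2303.01728.

## Appendix A: Additional Discussion

The proof of Theorem 1 does not use this appendix.

### A.1 Other Penalties

Let $\widetilde R$ be any negative number. The term $-\gamma^T$ in (3) becomes $\widetilde R\gamma^T$, while both certificates and the chain (8) remain valid.

Put $w=\gamma/|\widetilde R|$. The state $s_T$ is safe whenever $T<\infty$, so
$$\sum_{t\ge T}\gamma^t c_t\le\gamma^{T+1}=w|\widetilde R|\gamma^T.$$
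Repeating (7) with the certificate $w\widetilde V^*+L$ for $wr+c$ gives
$$w\widetilde V^{\hat\pi}(d_0)+\overline V^{\hat\pi}(d_0)\le w\widetilde V^*(d_0)+L(d_0),$$
and hence
$$\overline V^{\hat\pi}(d_0)\le\overline Q(d_0,\mu)+\frac{\min\{\sigma+\eta,\gamma\}}{1-\gamma}+\frac{\gamma\,\varepsilon}{|\widetilde R|}.$$
In the example of Section 5, the policy that chooses *fail* has $\varepsilon=|\widetilde R|$ and cost $\gamma$, so it attains this bound.

### A.2 Safety During Training

The function $L$ also yields the training-time guarantee of Wagener et al. (2021, Theorem 2). The shielded policy $\pi'$ draws an action from $\pi$ and, if the resulting pair lies in $\mathcal I$, replaces it with a draw from $\mu$.

An accepted action has $\overline Q(s,a)\le\overline Q(s,\mu)+\eta$, and for a replacement $\overline Q(s,a)$ has mean $\overline Q(s,\mu)$. Thus $\overline Q(s,\pi')\le\overline Q(s,\mu)+\eta$. The argument of Section 3.3.1 then shows that (6) holds at every state after averaging over $a\sim\pi'(\cdot|s)$. Telescoping as in Lemma 1, now over all $t\ge0$, gives $\overline V^{\pi'}(d_0)\le L(d_0)$.
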